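# Submodular Maximization in Few Passes: Tight Bounds for Deep Submodular Functions with Bounded Weight Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Noble and Bilmes [1] maximize a monotone deep submodular function (DSF) over a matroid by taking $O(n^2/\epsilon^2)$ gradient steps on its concave extension and then rounding. They treat the ratio $\rho$ of the smallest to the largest first-layer weight as a constant. We determine how far the number of steps can be reduced in this setting. We count *passes*, each consisting of one forward and one backward product with the first-layer matrix, and leave other computation unrestricted. For every fixed $\rho\in(0,1)$, the worst-case number of passes needed to maximize the extension within a factor $1-\epsilon$ is
$$\widetilde\Theta\left(\min\left\{(\kappa K/\epsilon)^{1/3},\ \epsilon^{-2/3}\right\}\right),$$
where $K$ is the depth and $\kappa\in[1/2,\infty]$ bounds the elasticity of the activations. The lower bound holds for randomized algorithms under any cardinality constraint $k\ge\epsilon^{-2}$. The upper bound is deterministic and holds for every matroid and every width. With arbitrary activations, the approximation guarantee of [1] for rank $k$ therefore costs $\widetilde\Theta(k^{1/3})$ passes.

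## 1 Introduction

A set function $f:2^V\to\mathbb R_+$ on $V=[n]$ is submodular if the gain from adding an element never increases as the set grows. Deep submodular functions [2, 3] are the submodular functions computed by networks with non-negative weights and concave activations. They include the feature-based functions $\sum_i\sqrt{m_i(A)}$ used in summarization.

Bai, Noble and Bilmes [1] showed that DSFs can be maximized by backpropagation. Feeding real inputs to the network gives a concave extension $F$, which they maximize by projected gradient ascent and then round. When the first-layer weights are within a constant factor of each other, the rounding loss is about $k^{-1/2}$ for a matroid of rank $k$.

The ground set enters this method only through the first-layer matrix $W$, which has one column per element. Each iteration multiplies once by $W$ and once by $W^\top$. We ask how many such passes any method needs. For a fixed weight ratio, and up to logarithmic factors, the answer has three parts.

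1. **Arbitrary activations.** The number is $\epsilon^{-2/3}$. One layer of truncations already requires this many passes, and no depth or width requires more.

2. **Smooth activations.** For networks of constant depth built from square roots, $\log(1+t)$ and $\arctan$, the number is $\epsilon^{-1/3}$. The lower bound already holds for $\sum_i\sqrt{m_i(A)}$.

3. **The cost of depth.** For activations of bounded elasticity (Definition 1), depth $K$ multiplies the worst-case number by $K^{1/3}$, until it reaches $\epsilon^{-2/3}$.

Theorem 1 gives the lower bound and Theorem 2 shows that it cannot be raised. The algorithm behind Theorem 2 does substantial work between passes, and we make no claim about its running time.

### 1.1 Background and Related Work

Relaxation followed by rounding gives tight approximation ratios for concave coverage, a family of one-layer DSFs [4]. Fahrbach, Liaee and Zadimoghaddam [5] accelerate the relaxation step for that family, whose weights may be zero. Classical smoothing and acceleration [6] give iteration counts of order $\epsilon^{-1}$, or $\epsilon^{-1/2}$ for smooth objectives. Our exponents are smaller, and we know of no earlier lower bound on passes for DSFs.

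The closest results concern two other problems. The first is bilinear matrix games. Karmarkar, O'Carroll and Sidford [7] solve these with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products. Matching lower bounds are due to Kornowski and Shamir [8] for deterministic algorithms and to Wu and Fang [9] for randomized ones. A game penalizes the worst row of the matrix, and a minimum over rows is generally not submodular. Our instances therefore force an error on the *average* row. We use the hidden random matrix method of Braverman et al. [10]. Liu et al. [11] obtained the exponent $1/3$ for quadratics of bounded trace.

The second problem is optimization over the $\ell_1$ ball of a function that is smooth in the Euclidean norm. Loginov et al. [12] and Martínez-Rubio et al. [13] reach error $\widetilde O(T^{-3})$ after $T$ gradients. They combine a level method with slowly moving centers of nested convex sets (see also [14, 15]), and we follow this template.

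Those results assume a known norm. The norm in which a DSF is regular depends on the unknown matrix $W$, so we construct centers that do not use it. As in [7], steps that make little progress are charged to what they reveal about the matrix. We also show that averaging along a single ray regularizes a DSF at a cost independent of its depth.

## 2 Background and Problem Setup

Inequalities, square roots and quotients of vectors are taken coordinatewise, and $\odot$ is the coordinatewise product. Unmarked norms are Euclidean. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(n/(\rho\epsilon))$.

### 2.1 Matroids and their polytopes

Let $\mathcal M$ be a matroid of rank $k$ on $V$. Write $\mathcal P$ for its independence polytope and $\mathcal B=\{x\in\mathcal P:\|x\|_1=k\}$ for its base polytope. Every point of $\mathcal P$ lies below a point of $\mathcal B$.

### 2.2 Deep submodular functions

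Each gate of a DSF applies a concave non-decreasing activation $\phi$, with $\phi(0)=0$, to a non-negative combination of its inputs. We consider monotone DSFs without a separate final modular term. Isolating the first-layer weights gives
$$F(x)=G(Wx),\qquad f(A)=F(\mathbf 1_A),\qquad W\in\mathbb R_+^{d\times n},$$
where $G$ is the rest of the network. The *depth* $K$ is the largest number of nonlinear gates on an input-output path. The *weight ratio* is $\min W_{ij}/\max W_{ij}$.

Delete the gates that are identically zero, and fix a supergradient $\phi'(t)$ for each activation and each $t>0$. For $y>0$, backpropagation returns a supergradient $p(y)\ge0$ of $G$. Each coordinate $p_i(y)$ is a sum, over paths, of products of weights and factors $\phi'(\cdot)$. Hence $p$ is antitone, a property studied in [3]:
$$y\le y'\ \Longrightarrow\ p(y)\ge p(y').\tag{1}$$

**Definition 1.** An activation has *elasticity at most $\kappa$* if it is differentiable on $(0,\infty)$ and $t^\kappa\phi'(t)$ is non-decreasing. The value $\kappa=\infty$ imposes no restriction.

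The activations $\sqrt t$, $\log(1+t)$ and $\arctan t$ have elasticity at most $1/2$, $1$ and $2$, respectively.

### 2.3 DSF maximization

An algorithm knows $G$, $\mathcal M$ and a lower bound $\rho$ on the weight ratio. In one *pass*, it chooses any $x\in\mathbb R^n$ and receives $Wx$, then chooses any $q\in\mathbb R^d$ and receives $W^\top q$. One pass evaluates both $F(x)$ and the supergradient $g(x)=W^\top p(Wx)$. The model thus contains all value-oracle and gradient methods.

**Problem 1.** Given $0<\epsilon\le1/2$, find $\hat x\in\mathcal P$ with $F(\hat x)\ge(1-\epsilon)F^*$, where $F^*=\max_{\mathcal P}F$.

We write $\mathrm{OPT}=\max_{A\in\mathcal M}f(A)\le F^*$. For $K\ge1$ and $\kappa\in[1/2,\infty]$, put
$$\Pi=\min\left\{(\kappa K/\epsilon)^{1/3},\ \epsilon^{-2/3}\right\}.$$

## 3 A Lower Bound on the Number of Passes

**Theorem 1.** *For each $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. Let $k\ge\epsilon^{-2}$, and let $T\ge2$ satisfy $T^3\ln T\le c_\rho\Pi^3$. Then there is a network $G$ of depth at most $K$ and elasticity at most $\kappa$, and a distribution on matrices $W$ of weight ratio at least $\rho$, with $d=O(T^2)$ and $n=dk$, such that under the constraint $|A|\le k$ every randomized $T$-pass algorithm satisfies*
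$$\Pr\left[F(\hat x)<(1-\epsilon)\,\mathrm{OPT}\right]\ge0.7.$$
*For $K=1$, one may take $G$ to be a sum of square roots if $\kappa=1/2$, and a sum of truncations if $\kappa=\infty$.*

*Proof.* See Appendix B. ∎

The benchmark is the discrete optimum, so the theorem applies both to Problem 1 and to maximizing $f$. In our instances all bases have the same total feature mass, and a good base must spread that mass evenly. Doing so solves a hidden linear system more accurately than the next lemma permits.

**Lemma 1.** *Let $M$ be an $\ell\times\ell$ standard Gaussian matrix. Suppose an algorithm makes at most $\ell/400$ adaptive products with $M$ or $M^\top$, the last being $M\hat\xi$. Then $\|M\hat\xi-e_1\|\ge1/(20\sqrt\ell)$ with probability at least $0.9$.*

*Proof.* See Appendix A. ∎

## 4 The Concave Extension Along Rays

For the upper bound, rescale $x$, $W$ and the argument of $G$ so that the feasible set is $P=\mathcal B/k$ and $W$ has entries in $[\rho,1]$. Then $P$ lies in the probability simplex, and $Wx\in[\rho,1]^d$ for $x\in P$.

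Put $\bar p=p(\frac\rho4\mathbf 1)$ and $Q=\|\bar p\|_1$. Concavity and $G(0)=0$ give $\frac\rho4Q\le G(\frac\rho4\mathbf 1)$, so
$$Q\le4F^*/\rho.\tag{2}$$

**Definition 2.** A network is *$(\beta,\omega)$-regular* with envelope $\bar p$ if, for all $y\in[\rho,1]^d$ and $\lambda\in[\frac12,\frac32]$,
$$p(\lambda y)\le\bar p\qquad\text{and}\qquad|p(\lambda y)-p(y)|\le(\beta|\lambda-1|+\omega)\,\bar p.$$

**Lemma 2.** *(i) A network of depth $K$ and elasticity at most $\kappa<\infty$ is $(4\kappa K,0)$-regular.*

*(ii) For any network $G$ and integer $b\ge1$, let*
$$G_b(y)=\frac1b\sum_{j=0}^{b-1}e^{j\epsilon/b}\,G(e^{-j\epsilon/b}y).$$
*Then $G\le G_b\le e^\epsilon G$, and the network $G_b$ is $(2/\epsilon,1/b)$-regular with the envelope $\bar p$ of $G$.*

Regularity concerns only the ray through $y$. Property (1) lets that one direction control all the others.

**Lemma 3.** *Let $G$ be $(\beta,\omega)$-regular with $\beta\ge2$. For $y,y'\in[\rho,1]^d$, put $\Delta=p(y)-p(y')$ and $a=\Delta/\sqrt{\bar p}$, with $0/0=0$. Then*
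$$\|a\|^2\le2\omega\sqrt Q\,\|a\|+\frac{2\beta}{\rho}\,\Delta\cdot(y'-y).$$

*Proofs.* See Appendix C. ∎

## 5 Conjugate Level Ascent

### 5.1 Centers

Fix an even integer $m\ge2$. The algorithm keeps a nonempty compact convex set $C\subseteq P$ of candidates. It also keeps a matrix $R$ whose rows, each in $[-1,1]^n$, are normalized differences of earlier supergradients. With $H$ denoting Shannon entropy, define
$$\Lambda_C(\theta)=\max_{x\in C}\{\theta\cdot x+mH(x)\},$$
and let $x_C(\theta)=\nabla\Lambda_C(\theta)$ be the maximizer. Let $w\sim N(0,m^2I)$ have one coordinate per row of $R$, and set
$$\Psi_{C,R}(\theta,u)=-\ln\mathbb E_w\exp\left(w\cdot u-\Lambda_C(\theta+R^\top w)\right).$$
If $R$ has no rows, this is simply $\Lambda_C(\theta)$.

Let $\nu_{C,R,u}$ be the law of $w$ reweighted in proportion to $\exp(w\cdot u-\Lambda_C(R^\top w))$. The *center* is
$$z(C,R,u)=\nabla_\theta\Psi_{C,R}(0,u)=\mathbb E_{\nu_{C,R,u}}\,x_C(R^\top w)\in C.$$

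The function $-\Psi_{C,R}(0,\cdot)$ is the log-Laplace transform of a positive density with Gaussian tails, so it is strictly convex and coercive. Let $u^*(C,R)$ be its minimizer, and define the potential $\Phi(C,R)=\Psi_{C,R}(0,u^*)$. The optimality condition says that $\nu_{C,R,u^*}$ has mean zero.

### 5.2 The ascent method

**Algorithm 1: Conjugate Level Ascent**

**Input:** a level $L$, the integer $m$, and a step size $\tau\in(0,1]$.

Start with $C=P$, no rows in $R$, and any $\hat x\in P$. Repeat the following until $m$ steps have been serious, then return $\hat x$.

1. Set $u=u^*(C,R)$, $z=z(C,R,u)$ and $x=(1-\tau)\hat x+\tau z$. Evaluate $F(x)$ and $g(x)$.
2. Set $C'=\{x'\in C:F(x)+g(x)\cdot(x'-x)\ge L\}$. If $C'=\emptyset$, stop and report "$F^*<L$".
3. If $\Psi_{C',R}(0,u)\ge\Phi(C,R)-1$, the step is *serious*:
   - Set $z^+=z(C',R,u)$ and $x^+=(1-\tau)\hat x+\tau z^+$. Evaluate $F(x^+)$ and $g(x^+)$.
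   - Put $v=g(x)-g(x^+)$ and append the row $v/\|v\|_\infty$ to $R$ (a zero row if $v=0$).
   - Replace $\hat x$ by $x^+$ if this increases $F$.
4. Set $C=C'$.

Index the serious steps by $t=1,\dots,m$. Write $D_t=z_t^+-z_t$, let $R_t$ be the matrix at the start of serious step $t$, and put $\Gamma=\ln(6mn)$. The next lemma shows that each $D_t$ is short in relative entropy and nearly orthogonal to all earlier $v_s$.

**Lemma 4.** *Algorithm 1 uses $O(m\Gamma)$ passes. Moreover:*

*(i) $\mathrm{KL}(z_t^+\|z_t)\le1/m$ and $\|R_tD_t\|^2\le2/m^2$.*

*(ii) $\sum_i\mathrm{KL}(z_{t_{i+1}}\|z_{t_i})\le\Gamma$ for every increasing sequence of indices $t_i$.*

*Proof.* See Appendix D. ∎

Near-orthogonality makes the matrix $(v_s\cdot D_t)_{s,t}$ almost triangular. A bound on its determinant then controls most of its diagonal.

**Lemma 5.** *Suppose that $m$ serious steps are completed, and put $a_t=(p(Wx_t)-p(Wx_t^+))/\sqrt{\bar p}$. Let $\delta=C_0\Gamma^{3/2}/m$, where $C_0$ is a sufficiently large absolute constant. Then at least $m/2$ serious steps satisfy*
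$$v_t\cdot D_t\le\delta\sqrt Q\,\|a_t\|.\tag{3}$$

*Proof.* See Appendix E. ∎

**Theorem 2.** *For every matroid and every DSF of depth at most $K$, elasticity at most $\kappa$ and weight ratio at least $\rho$, a deterministic algorithm solves Problem 1 in $\widetilde O(\rho^{-2/3}\Pi)$ passes. Its output lies in the base polytope.*

*Proof.* First let $G$ be $(\beta,\omega)$-regular with $\beta\ge2$, and let $0\le L\le F^*/\rho$. No cut removes a point of value at least $L$, so a report "$F^*<L$" is correct.

Suppose instead that $m$ serious steps are completed, and consider one that satisfies (3). Apply Lemma 3 to $y=Wx_t$ and $y'=Wx_t^+$, for which $\Delta\cdot(y'-y)=\tau v_t\cdot D_t$. Together with (3), it gives $\|a_t\|\le2\sqrt Q(\omega+\beta\tau\delta/\rho)$. Therefore
$$v_t\cdot D_t\le\eta:=2Q\left(\omega\delta+\beta\tau\delta^2/\rho\right).$$
The linearization of $F$ at $x_t$ is at least $F(\hat x)$ at $\hat x$, and at least $L$ at $z_t^+$. By concavity,
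$$F(x_t^+)\ge F(x_t)+g(x_t^+)\cdot(x_t^+-x_t)\ge(1-\tau)F(\hat x)+\tau(L-\eta).$$
Thus $\max\{0,L-\eta-F(\hat x)\}$, which never increases, shrinks by a factor $1-\tau$ at least $m/2$ times.

Take $\tau=\frac2m\ln\frac3{\rho\epsilon}$. By (2), we have $\tau\le1$ and $\eta\le\epsilon F^*/3$ for a suitable
$$m=\widetilde O\left(\frac\omega{\rho\epsilon}+\Big(\frac\beta{\rho^2\epsilon}\Big)^{1/3}\right).\tag{4}$$
The output then has value at least $L-2\epsilon F^*/3$.

Let $F_0$ be the value of any point of $P$. Then $F_0\le F^*\le G(\mathbf 1)\le G(\rho\mathbf 1)/\rho\le F_0/\rho$. Bisect $[F_0,F_0/\rho]$, lowering the upper end after a report and raising the lower end otherwise. After $O(\log\frac1{\rho\epsilon})$ runs the interval has length at most $\epsilon F_0/3$. The best point found then has value at least $(1-\epsilon)F^*$.

If $\kappa K\le1/\epsilon$, apply this with Lemma 2(i). Otherwise apply it to $G_b$ with $b=\lceil(\rho\epsilon)^{-1/3}\rceil$. Evaluating $G_b(Wx)$ and its supergradient still takes one pass, and (2) remains valid because $G_b\ge G$. Now (4) is $\widetilde O((\rho\epsilon)^{-2/3})$. Returning from $G_b$ to $G$ loses at most a factor $e^{\epsilon}$, which we absorb by halving $\epsilon$. ∎

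**Corollary 1.** *Fix $\rho\in(0,1)$. For the DSFs of Theorem 2, the worst-case number of passes needed to find an independent set of expected value $\big(1-O(\sqrt{\ln(dk)/k})\big)\mathrm{OPT}$ is*
$$\widetilde\Theta\left(\min\{(\kappa K)^{1/3}k^{1/6},\ k^{1/3}\}\right).$$

*Proof.* By Theorem 1 and Lemma 1 of [1], the multilinear extension at $x\in\mathcal B$ is at least $(1-\gamma)(1-de^{-\gamma^2\rho k/2})F(x)$ for every $\gamma\in(0,1)$. Randomized pipage rounding [16] attains at least the multilinear value in expectation without querying $f$. Apply Theorem 2 with $\epsilon=k^{-1/2}$ and take $\gamma=\sqrt{2\ln(dk)/(\rho k)}$. If $\gamma\ge1$ or $k<4$, the claimed guarantee is trivial.

For the lower bound, apply Theorem 1 with $\epsilon$ a large constant multiple of $\sqrt{\ln k/k}$. Its instances have $d=O(k)$ and force an expected relative loss of at least $0.7\epsilon$. ∎

## 6 Discussion

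The bounds match for each fixed $\rho$, but we have not determined the best dependence on $\rho$ as it tends to zero. The lower bound does not cover algorithms that inspect the entries of $W$ directly.

When $\kappa K\le1/\epsilon$, our algorithm uses only values and gradients of $F$. In that range the result also settles the ordinary first-order oracle complexity. For arbitrary activations, one pass corresponds to $b$ oracle calls along a ray. For fixed $\rho$, the ordinary oracle complexity therefore lies between $\epsilon^{-2/3}$ and $\epsilon^{-1}$, up to logarithms, and its exact order remains open.

## A Proof of Lemma 1

We show that the algorithm can barely distinguish $M$ from a Gaussian matrix with one column fewer. Fix the algorithm's random bits. By linearity, assume that its queries to $M^\top$ are orthonormal, and let $E$ be their span so far.

Maintain an orthonormal list $r_1,\dots,r_t$, and reveal the pairs $(r_i,c_i)$ with $c_i=Mr_i$.

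- On a query $M\xi$, append the normalized component of $\xi$ orthogonal to the list, if it is nonzero. The answer is $\sum_i(\xi\cdot r_i)c_i$.
- On a query $M^\top q$, append the normalized component of $M^\top q$ orthogonal to the list. The answer is $\sum_i(q\cdot c_i)r_i$.

Conditionally on the revealed pairs, the restriction of $M$ to $\{r_1,\dots,r_t\}^\perp$ is a standard Gaussian map into $E^\perp$. This follows by induction, because orthogonal blocks of a Gaussian matrix are independent.

Consequently, a query of the first type makes $c_{t+1}$ standard Gaussian in $E^\perp$. For the second type, $r_{t+1}$ is a uniform unit vector orthogonal to the list. Independently of it,
$$c_{t+1}=\chi_{\ell-t}\,q+\zeta,$$
where $\chi_{\ell-t}$ is a chi variable and $\zeta$ is an independent standard Gaussian in $(E+\mathbb Rq)^\perp$.

Now take an $\ell\times(\ell-1)$ Gaussian matrix $M'$, with its own orthonormal list $r_i'\in\mathbb R^{\ell-1}$, and simulate the transcript. For a query of the first type that extends the list, compute $r_{t+1}$ as before and choose any unit $r'_{t+1}$ orthogonal to the earlier $r_i'$. For the second type, sample $r_{t+1}$ uniformly and obtain $r'_{t+1}$ from $M'^\top q$. In both cases reveal $(r_{t+1},M'r'_{t+1})$. The conditional laws are unchanged, except that $\chi_{\ell-t}$ becomes $\chi_{\ell-t-1}$.

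The density of $\chi_j$ relative to $\chi_{j-1}$ is $s/\mathbb E\chi_{j-1}$. By Jensen's inequality and $\operatorname{Var}\chi_{j-1}\le1$,
$$\mathrm{KL}(\chi_j\|\chi_{j-1})\le\ln\frac{\mathbb E\chi_{j-1}^2}{(\mathbb E\chi_{j-1})^2}\le\frac1{j-2}\le\frac2\ell\qquad(j=\ell-t).$$
The chain rule and Pinsker's inequality bound the total variation distance between the transcripts by $0.05$.

In the simulation, the last answer lies in the range of $M'$. Its distance from $e_1$ is therefore at least $|N_1|$, where the unit normal $N$ to that range is uniform on the sphere. The density of $N_1$ is at most $\sqrt{\ell/2\pi}$, so $\Pr[|N_1|<1/(20\sqrt\ell)]\le0.05$. Adding the two errors proves the lemma. ∎

## B Proof of Theorem 1

**Activations.** Let $\phi(t)=\int_0^t\min(1,s^{-\kappa})\,ds$, which is $\min(t,1)$ for $\kappa=\infty$. It has elasticity at most $\kappa$. Let $h$ be its $K$-fold composition, and put $\psi(r)=1+r-h(1+r)$. We claim that
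$$0\le\psi(r)\le|r|\ \text{ on }[-1,1],\qquad\psi(r)\ge\tfrac1{48}\min(\kappa Kr^2,r)\ \text{ on }(0,1].\tag{5}$$
The first part is immediate. For the second, one application of $\phi$ lowers $1+r$ by at least
$$\tfrac r2\left(1-(1+r/2)^{-\kappa}\right)\ge\tfrac1{12}\min(\kappa r^2,r).$$
Either the $K$ applications together lower it by at least $r/2$, or each lowers it by at least $\frac1{12}\min(\kappa r^2/4,r/2)$. Both cases give (5).

For $K=1$ and $\kappa=1/2$, we may instead use $h(t)=\sqrt t$ and $\psi(r)=1+r/2-\sqrt{1+r}$. Then $r^2/12\le\psi(r)\le r^2/2$ on $[-1,1]$, so (5) still holds.

**Weights.** Put $\ell=400(2T+1)$. By [17], there is a multiset $\mathcal S\subseteq\{\pm1\}^\ell$ of size $d=O(\ell^2)$ whose coordinates are uniform and 4-wise independent. By doubling its size, assume that it is closed under negation. The features are indexed by $\mathcal S$, and the ground set is $\mathcal S\times[k]$. With $M$ as in Lemma 1, define
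$$W_{\sigma,(\sigma',j)}=1+\alpha\,\sigma\cdot\left(M\sigma'-\tfrac1{10}e_1\right),\qquad G(y)=\frac1d\sum_{\sigma\in\mathcal S}h(y_\sigma/k),$$
where $\alpha=(1-\rho)/(C_1\ell\sqrt{\ln\ell})$.

Each $\sigma\cdot M\sigma'$ has law $N(0,\ell^2)$. For a large absolute constant $C_1$, a union bound shows that, with probability at least $0.9$, all entries of $W$ are within $(1-\rho)/2$ of $1$. Call this event $\mathcal E_1$. It implies weight ratio at least $\rho$. The distribution in the theorem is that of $W$ conditioned on $\mathcal E_1$.

For $x\in\mathcal B$, put
$$\xi(x)=\frac1k\sum_{(\sigma',j)}x_{(\sigma',j)}\sigma',\qquad\zeta(x)=\alpha\left(M\xi(x)-\tfrac1{10}e_1\right).$$
Then $(Wx)_\sigma/k=1+\sigma\cdot\zeta(x)$. Since $\mathbb E_\sigma\sigma=0$, on $\mathcal E_1$ we have
$$F(x)=1-\mathbb E_\sigma\,\psi(\sigma\cdot\zeta(x)).\tag{6}$$

**A good set exists.** The number $1/\|M^{-1}e_1\|$ is the distance from the first row of $M$ to the span of the other rows, so it has law $|N(0,1)|$. Hence $\xi^*=M^{-1}e_1/10$ has norm at most $1$ on an event $\mathcal E_2$ of probability at least $0.9$.

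For every $\theta$, symmetry and pairwise independence give $\max_{\sigma\in\mathcal S}\theta\cdot\sigma\ge\|\theta\|$. Thus the convex hull of $\mathcal S$ contains the unit ball.

On $\mathcal E_1\cap\mathcal E_2$, sample $\sigma_1,\dots,\sigma_k\in\mathcal S$ independently with mean $\xi^*$, and let $A=\{(\sigma_j,j):j\in[k]\}$. Each $\sigma\cdot\zeta(\mathbf 1_A)$ is an average of $k$ independent mean-zero variables in $[-1,1]$. By (5) and (6),
$$\mathrm{OPT}\ge\mathbb Ef(A)\ge1-k^{-1/2}\ge1-\epsilon.$$

**The algorithm misses it.** Run the algorithm on the unconditioned matrix, stopping it after $T$ passes. By monotonicity, assume that $\hat x\in\mathcal B$. One pass can be simulated by one product with $M$ and one with $M^\top$. Apply Lemma 1 with the final query $\hat\xi=10\,\xi(\hat x)$. On an event $\mathcal E_3$ of probability at least $0.9$, the norm $s=\|\zeta(\hat x)\|$ is at least $\alpha/(200\sqrt\ell)$. For an absolute constant $c>0$, this gives
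$$s^2\ge\frac{c(1-\rho)^2}{T^3\ln T}\ge\frac{c(1-\rho)^2}{c_\rho}\max\left\{\frac\epsilon{\kappa K},\ \epsilon^2\right\}.$$

For uniform $\sigma\in\mathcal S$, the variable $r=\sigma\cdot\zeta(\hat x)$ is symmetric, with $\mathbb Er^2=s^2$ and $\mathbb Er^4\le3s^4$. The Paley–Zygmund inequality gives $\Pr[r\ge s/2]\ge3/32$. By (5) and (6), on $\mathcal E_1\cap\mathcal E_3$,
$$1-F(\hat x)\ge\tfrac1{512}\min(\kappa Ks^2/4,\ s/2)\ge2\epsilon$$
when $c_\rho$ is small enough. On all three events, therefore,
$$F(\hat x)\le1-2\epsilon<(1-\epsilon)^2\le(1-\epsilon)\mathrm{OPT}.$$
Their intersection has probability at least $0.7$, and conditioning on $\mathcal E_1$ cannot decrease that probability. ∎

## C Proofs of Lemmas 2 and 3

**Lemma 2.** In both parts, the envelope bound follows from (1), because $p$ is evaluated only at points above $\frac\rho4\mathbf 1$. We also use $|\ln\lambda|\le2|\lambda-1|$ on $[\frac12,\frac32]$.

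(i) Let $\lambda\ge1$. The input to each gate is concave and non-decreasing in $y$, and vanishes at $0$. Replacing $y$ by $\lambda y$ therefore multiplies it by a factor in $[1,\lambda]$. Each nonlinear factor $\phi'$ is multiplied by a factor in $[\lambda^{-\kappa},1]$. Hence
$$\lambda^{-\kappa K}p(y)\le p(\lambda y)\le p(y),$$
and so $|p(\lambda y)-p(y)|\le\kappa K|\ln\lambda|\,\bar p$. For $\lambda<1$, exchange the two points.

(ii) For $0<s\le1$ we have $sG(y)\le G(sy)\le G(y)$, which gives $G\le G_b\le e^\epsilon G$. The supergradient of $G_b$ is $\frac1b\sum_jp(e^{-j\epsilon/b}y)$.

Fix $i$ and $y$, and let $\varphi(t)=p_i(e^ty)$, a non-increasing function. For $-\ln2\le t\le t'$, put $J=\lceil b(t'-t)/\epsilon\rceil$. Then
$$0\le\sum_{j=0}^{b-1}\left[\varphi\big(t-\tfrac{j\epsilon}b\big)-\varphi\big(t'-\tfrac{j\epsilon}b\big)\right]\le\sum_{j=0}^{b-1}\left[\varphi\big(t-\tfrac{j\epsilon}b\big)-\varphi\big(t+\tfrac{(J-j)\epsilon}b\big)\right]\le J\bar p_i,$$
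because at most $J$ positive terms survive cancellation. Divide by $b$ and take $\{t,t'\}=\{0,\ln\lambda\}$. ∎

**Lemma 3.** We first prove a separable lower bound. For all positive vectors $r$ and $y'$,
$$G(r\odot y')\ge G(y')+\sum_iy_i'\int_1^{r_i}p_i(\lambda y')\,d\lambda.\tag{7}$$
Let $\lambda_0=\min(1,\min_ir_i)$. Integrate $p$ along the piecewise linear path $\lambda\mapsto\min(r,\lambda\mathbf 1)\odot y'$, starting at $\lambda_0$. This path lies below $\lambda y'$, so (1) gives
$$G(r\odot y')-G(\lambda_0y')\ge\sum_iy_i'\int_{\lambda_0}^{r_i}p_i(\lambda y')\,d\lambda.$$
Subtracting the identity $G(y')-G(\lambda_0y')=\sum_iy_i'\int_{\lambda_0}^1p_i(\lambda y')\,d\lambda$ proves (7).

Now put $h=-(\rho/\beta)\Delta/\bar p$. Since $|\Delta|\le\bar p$, we have $|h_i|\le\rho/2$. Thus $r=\mathbf 1+h/y'$ has entries in $[\frac12,\frac32]$. By (7) and regularity,
$$G(y'+h)\ge G(y')+p(y')\cdot h-\sum_i\bar p_i\Big(\frac{\beta h_i^2}{2\rho}+\omega|h_i|\Big).$$
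The supergradient inequalities at $y$ and at $y'$ give
$$G(y'+h)\le G(y')+\Delta\cdot(y'-y)+p(y)\cdot h.$$
Comparing the two bounds and substituting for $h$ yields
$$\frac\rho\beta\Big(\frac12\|a\|^2-\omega\|\Delta\|_1\Big)\le\Delta\cdot(y'-y).$$
Finally, $\|\Delta\|_1\le\sqrt Q\|a\|$ by Cauchy–Schwarz. ∎

## D Proof of Lemma 4

We use the following standard facts.

- Marginals of log-concave functions are log-concave [18]. Hence $\Psi_{C,R}(\theta,u)$ is convex in $\theta$.
- If a log-concave probability measure gives mass at least $0.9$ to a symmetric convex set $A$, then it gives mass at most $3^{-t}$ to the complement of $tA$, for all $t\ge1$ [19].
- If $x_0$ minimizes $\mathrm{KL}(\cdot\|\pi)$ over a convex set, then $\mathrm{KL}(x\|\pi)\ge\mathrm{KL}(x\|x_0)+\mathrm{KL}(x_0\|\pi)$ throughout that set [20].
- The function $\mathcal G_z(\theta)=m\ln\sum_iz_ie^{\theta_i/m}$ and the function $m\,\mathrm{KL}(\cdot\|z)$ on the simplex are convex conjugates.

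Fix a state $(C,R)$. Abbreviate $u=u^*(C,R)$, $\nu=\nu_{C,R,u}$, $z=z(C,R,u)$ and $\Phi=\Phi(C,R)$.

**Step 1: three upper bounds.** The last two facts, with $\pi\propto e^{\theta_0/m}$, give
$$\Lambda_C(\theta_0+\theta)\le\Lambda_C(\theta_0)+\mathcal G_{x_C(\theta_0)}(\theta).$$
By Jensen's inequality and $\mathbb E_\nu w=0$, for all $\theta$ and $u'$,
$$\Psi_{C,R}(\theta,u')-\Phi\le\mathbb E_\nu\left[\Lambda_C(\theta+R^\top w)-\Lambda_C(R^\top w)\right]\le\mathcal G_z(\theta).\tag{8}$$
The last inequality uses the concavity of $\mathcal G_z(\theta)$ in $z$.

Shifting the Gaussian variable by a vector $h$, and applying Jensen's inequality again, gives
$$\Psi_{C,R}(R^\top h,u)-\Phi=h\cdot u+\frac{\|h\|^2}{2m^2}-\ln\mathbb E_\nu e^{w\cdot h/m^2}\le h\cdot u+\frac{\|h\|^2}{2m^2}.\tag{9}$$

Shrinking $C$ can only decrease $\Psi$. Appending a row, with Gaussian coordinate $w_0$, increases the $\Lambda_C$ term by at most $|w_0|$. By symmetry, for every $u_0$,
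$$\mathbb Ee^{w_0u_0-|w_0|}\ge\mathbb Ee^{-|w_0|}\ge1/(6m).$$
Thus, if $C'\subseteq C$ and $R'$ extends $R$ by $j$ rows, then for all $\theta,u',u''$,
$$\Psi_{C',R'}(\theta,(u',u''))\le\Psi_{C,R}(\theta,u')+j\ln(6m).\tag{10}$$

**Step 2: a step that is not serious lowers the potential.** Let $C'\neq\emptyset$, and suppose that $c=\Phi-\Phi(C',R)<10^{-5}$. We show that the step is serious.

Let $u'=u^*(C',R)$, $\nu'=\nu_{C',R,u'}$ and $S=w\cdot(u'-u)$. Since $\Lambda_{C'}\le\Lambda_C$, the densities satisfy $\nu'\ge e^{S-c}\nu$. Integrating and using $\mathbb E_\nu S=0$ gives
$$\mathbb E_\nu(e^S-1-S)\le e^c-1.$$
The integrand is non-negative, and exceeds $0.0048$ when $|S|>0.1$. Hence $\nu(|S|>0.1)\le0.0021$, and
$$\nu'(|S|\le0.1)\ge0.9979\,e^{-0.1-c}>0.9.$$
As $\nu'$ is log-concave, $\nu'(|S|>s)\le3^{-10s}$ for $s\ge0.1$. Integrating this tail gives $\mathbb E_{\nu'}e^{|S|}<2$. Therefore
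$$e^{\Phi-\Psi_{C',R}(0,u)}=e^c\,\mathbb E_{\nu'}e^{-S}<e,$$
and the step is serious.

**Step 3: counting passes.** Initially $\Phi\le m\ln n$. At all times $\Phi\ge0$, since $\Psi_{C,R}(0,Rx)\ge0$ for any $x\in C$. By (10), a serious step raises $\Phi$ by at most $\ln(6m)$. Every other completed step lowers it by at least $10^{-5}$. There are thus $O(m\Gamma)$ steps, each using at most two passes.

**Step 4: part (i).** In a serious step, convexity gives
$$\Phi-1+\theta\cdot z^+\le\Psi_{C',R}(\theta,u)\le\Psi_{C,R}(\theta,u).$$
Combining this with (8) and maximizing over $\theta$ gives $m\,\mathrm{KL}(z^+\|z)\le1$. Combining it with (9) and maximizing over $h$ gives $m^2\|Rz^+-u\|^2/2\le1$. The same argument, starting from $\Phi+\theta\cdot z\le\Psi_{C,R}(\theta,u)$, gives $Rz=u$. This proves (i).

**Step 5: part (ii).** Let $\Phi_t$ be the potential at the start of serious step $t$. For $s<t$, convexity at state $t$, followed by (10) and then (8) at state $s$, gives
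$$\Phi_t+\theta\cdot z_t\le\Phi_s+(t-s)\ln(6m)+\mathcal G_{z_s}(\theta).$$
Hence $m\,\mathrm{KL}(z_t\|z_s)\le\Phi_s-\Phi_t+(t-s)\ln(6m)$. Along an increasing sequence, these bounds telescope. Since $0\le\Phi_t\le m\ln n+(t-1)\ln(6m)$, their sum is at most $m\Gamma$. ∎

## E Proof of Lemma 5

**A common scaling for all steps.** We use $\|\sqrt z-\sqrt{z'}\|^2\le\mathrm{KL}(z\|z')$ and the dyadic argument of Rademacher and Menshov. For $0\le j<\lceil\log_2m\rceil$, define the vectors
$$S_j=\Big(\sum_{i\ge0}\big(\sqrt{z_{1+(i+1)2^j}}-\sqrt{z_{1+i2^j}}\big)^2\Big)^{1/2},\qquad S_+=\Big(\sum_t\big(\sqrt{z_t^+}-\sqrt{z_t}\big)^2\Big)^{1/2}.$$
All operations are coordinatewise, and only indices at most $m$ are included. By Lemma 4, $\|S_j\|^2\le\Gamma$ and $\|S_+\|^2\le1$.

The binary expansion of $t-1$ writes $\sqrt{z_t}-\sqrt{z_1}$ using at most one increment from each scale. Hence $\mu=\sqrt{z_1}+S_++\sum_jS_j$ dominates every $\sqrt{z_t}$ and every $\sqrt{z_t^+}$, and $\|\mu\|=O(\Gamma^{3/2})$. Factoring a difference of squares gives
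$$D_t=\mu\odot\tilde D_t,\qquad\|\tilde D_t\|^2\le4/m.$$

**The determinant.** Let $U=Q^{-1/2}\operatorname{diag}(\sqrt{\bar p})\,W$. (If $Q=0$, the lemma is trivial.) The columns of $U$ have norm at most $1$, and $v_t=\sqrt Q\,U^\top a_t$. In particular, $\|v_t\|_\infty\le\sqrt Q\|a_t\|$.

Suppose that $q=m/2$ steps violate (3), and restrict all indices to these steps. For them, $a_t$ and $v_t$ are nonzero. Let $A$ have columns $a_t/\|a_t\|$, let $\tilde D$ have columns $\tilde D_t$, and set
$$B=A^\top U\operatorname{diag}(\mu)\tilde D,\qquad\text{so that}\qquad B_{st}=\frac{v_s\cdot D_t}{\sqrt Q\|a_s\|}.$$
The diagonal entries of $B$ exceed $\delta$.

Let $E$ be the strictly upper triangular part of $B$. For $s<t$, the vector $v_s/\|v_s\|_\infty$ is a row of $R_t$. Lemma 4(i) therefore gives $\|E\|_F^2\le2q/m^2=1/m$. The matrix $B-E$ is triangular, so $\det(B-E)>\delta^q$.

On the other hand, $B-E=XYZ$ with
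$$X=\begin{pmatrix}A^\top&I_q\end{pmatrix},\qquad Y=\begin{pmatrix}U\operatorname{diag}(\mu)&0\\0&q^{-1/2}I_q\end{pmatrix},\qquad Z=\begin{pmatrix}\tilde D\\-\sqrt q\,E\end{pmatrix}.$$
Here $\|X\|_F^2=2q$, $\|Y\|_F^2\le\|\mu\|^2+1$ and $\|Z\|_F^2\le3$.

By Horn's inequality [21], the product of the $q$ largest singular values is submultiplicative. By the arithmetic-geometric mean inequality, that product is at most $(\|\cdot\|_F/\sqrt q)^q$ for each factor. Consequently,
$$\delta<\frac{\|X\|_F\|Y\|_F\|Z\|_F}{q^{3/2}}\le\frac{\sqrt{6(\|\mu\|^2+1)}}q=O\left(\frac{\Gamma^{3/2}}m\right).$$
This is a contradiction when $C_0$ is large enough. ∎
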